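# The Cost of Action Maximization in Smooth Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) with continuous actions has to maximize over those actions, and several function classes have been designed to make this step cheap. We determine how much any such design can save in the worst case. We consider discounted problems with a fixed number $n$ of state dimensions and $d$ of action dimensions, given by a simulator that can replay its random seed. For each seed the dynamics are $L$-Lipschitz in the state, with $L>1$. Let $\kappa=\max\{1/2,\ \ln L/\ln(1/\gamma)\}$, where $\gamma$ is the discount factor. For models with bounded first and second derivatives, arbitrary noise and $n+d\ge4$, we find an $\epsilon$-optimal policy in randomized time $O(\epsilon^{-\kappa(n+d)-\eta})$, for any $\eta>0$. Under the randomized Strong Exponential Time Hypothesis, the exponent $\kappa(n+d)$ cannot be lowered for any $n$ and $d$, even for infinitely differentiable models and a single start state. The policy we compute stores only $O(\epsilon^{-\kappa n-\eta})$ actions and answers in polylogarithmic time. Thus a compact solution with easy action selection exists, but in the time needed to find it, an action dimension costs as much as a state dimension.

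## Introduction

A Bellman backup takes an expectation over the next state and a maximum over actions. With continuous actions, the maximum is a global optimization problem. It remains difficult when rewards and dynamics are smooth, because the value function inherits kinks and local maxima from later decisions.

The direct remedy is to search a grid of actions, whose size is exponential in the action dimension. One line of work avoids the grid by choosing the form of the learned value function. Gu et al. (2016) make it quadratic in the action, and Amos, Xu, and Kolter (2017) make it concave. Asadi et al. (2021) use radial-basis value functions (RBVFs), which are universal approximators and are approximately maximized by examining a list of state-dependent centroids. They suggest that learned centroids act as an adaptive discretization and so scale to large action spaces. These methods make maximization cheap once the value function is in hand. They leave open whether the cost of the grid has disappeared or has moved into training.

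Known complexity results do not decide this. Chow and Tsitsiklis (1989, 1991) proved that order $\epsilon^{-(2n+d)}$ operations are necessary and sufficient when rewards and transition densities are Lipschitz. Their lower bound hides small perturbations in the model, and such arguments weaken as the model gets smoother. Rust (1997) used sampling to remove the exponential dependence on $n$, assuming finitely many actions and Lipschitz transition densities. A recent preprint (arXiv:2612.24076) counts the model queries needed at one state in two-action Lipschitz models.

For deterministic problems, max-plus methods represent semiconvex value functions with order $\epsilon^{-n/2}$ quadratics (Fleming and McEneaney 2000; Akian, Gaubert, and Lakhoua 2008; Gaubert, McEneaney, and Qu 2011). Fast Legendre transforms avoid the product of the state and action grids for input-affine systems with convex structure (Kolarijani and Mohajerin Esfahani 2020). Computational lower bounds in RL, such as that of Kane et al. (2022), let the dimension grow and do not identify the dependence on accuracy.

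We determine the exponent of the running time for smooth stochastic models. Write $\epsilon^{\kappa}$ for the resolution at which states have to be distinguished. When $n+d\ge4$, our algorithm runs in time nearly proportional to the size of a state–action grid at this resolution. Estimating each expectation separately by Monte Carlo would multiply that time by $\epsilon^{-2}$, and we show how to remove this factor for arbitrary noise. We then prove, under the randomized Strong Exponential Time Hypothesis (SETH), that no algorithm is polynomially faster. This applies to every function class and every training procedure, including actor-critic methods. It holds even if the algorithm is given a complete description of the model.

The algorithm combines multilevel parametric integration (Heinrich and Sindambiwe 1999; Heinrich 2024), importance sampling for sums of functions (Langberg and Schulman 2010), and the Macbeath-region hierarchies of Arya, da Fonseca, and Mount (2017). The new step is to integrate nonsmooth convex functions uniformly, by resampling the noise in each cell in proportion to a Jensen gap. The lower bound encodes truth assignments in the digits of integers, as do reductions to Subset Sum (Abboud et al. 2019). The new step there is a code that lets a low-dimensional next state check a state–action pair of much higher dimension.

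## Background

We consider Markov decision processes with states $\mathcal S=[-1,1]^n$ and actions $\mathcal A=[-1,1]^d$, where $n,d\ge1$. At each step an independent *seed* $\xi$ is drawn. The agent receives $R(s,a,\xi)$ and moves to $f(s,a,\xi)$. The optimal value functions satisfy

$$Q^*(s,a)=\mathbf E\big[R(s,a,\xi)+\gamma V^*(f(s,a,\xi))\big],\qquad V^*(s)=\max_{a\in\mathcal A}Q^*(s,a).$$

A policy is $\epsilon$-optimal at $s$ if its value there is at least $V^*(s)-\epsilon$.

Fix rational numbers $\gamma\in(0,1)$ and $L>1$. For each seed, $f$ and $R$ are defined on $\mathbb R^{n+d}$ and take values in $\mathcal S$ and $[0,1]$, and $f$ is $L$-Lipschitz in $s$ for the Euclidean norm. In a *$C^2$ model*, their partial derivatives in $(s,a)$ of order $r=1,2$ are bounded by constants $B_r$, uniformly in $\xi$. In a *$C^\infty$ model* this holds for every $r\ge1$. The dependence on $\xi$ need only be measurable. The model has *finite noise* if $\xi$ is uniform on a given list of $b$ outcomes.

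An algorithm may draw seeds and may evaluate $f$ and $R$ at a rational point and any seed it has drawn, to $\operatorname{polylog}(1/\epsilon)$ bits, at unit cost. This is the simulator model of Ng and Jordan (2000). All other computation is counted as well. Constants may depend on $n,d,\gamma,L$, the derivative bounds, and a slack parameter $\eta$.

Our bounds involve

$$\kappa:=\max\Big\{\frac12,\ \frac{\ln L}{\ln(1/\gamma)}\Big\}.$$

To interpret it, displace a state by $\delta$. Near a smooth maximum this costs $\delta^2$. If the dynamics first amplify the displacement to constant size, the discounted cost is $\delta^{\ln(1/\gamma)/\ln L}$. The larger of the two costs equals $\epsilon$ when $\delta=\epsilon^\kappa$.

Randomized SETH (after Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $M$ variables in time $O(2^{(1-\eta)M})$.

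## The Complexity of Smooth Stochastic Control

We first state the two bounds and then describe the main tool behind each. All proofs appear in the Appendix.

**Theorem 1.** *For $C^2$ models and every $\eta>0$, a randomized algorithm runs in time*

$$O\big(\epsilon^{-\kappa\max\{n+d,\,4\}-\eta}\big)$$

*and, with probability at least $0.9$, outputs a table with the following properties.*

1. *It has size $O(\epsilon^{-\kappa n-\eta})$. Given $s\in\mathcal S$, it returns an action $\pi(s)$ and a number $\widetilde V(s)$ in $\operatorname{polylog}(1/\epsilon)$ operations.*
2. *At every $s\in\mathcal S$, the policy $\pi$ is $\epsilon$-optimal and $|\widetilde V(s)-V^*(s)|\le\epsilon$.*

*With finite noise, a deterministic algorithm does the same in time $O(b\,\epsilon^{-\kappa(n+d)-\eta})$.*

**Theorem 2.** *Assume randomized SETH. For all $n,d\ge1$, $\gamma\in(0,1)$ and $L>1$, there are bounds $(B_r)_{r\ge1}$ such that the following holds for every $\eta>0$. No bounded-error algorithm running in time*

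$$O\big(\epsilon^{-\kappa(n+d)+\eta}\big)$$

*estimates $V^*(s_0)$ within $\epsilon$ at a given state $s_0$ for all $C^\infty$ models with these bounds. This remains true for finite noise with $b\le\exp\sqrt{\ln(1/\epsilon)}$. It is also true for computing a deterministic stationary policy that is $\epsilon$-optimal at $s_0$ and can be evaluated within the same time.*

Under randomized SETH, the optimal exponent is therefore exactly $\kappa(n+d)$ when $n+d\ge4$. For finite noise with $b=\epsilon^{-o(1)}$, it is $\kappa(n+d)$ in all dimensions. Derivatives beyond the second do not lower it.

For general noise and $n+d\le3$, Theorem 1 gives the exponent $4\kappa$. This is optimal when $\kappa=1/2$, since estimating the mean of a Bernoulli reward takes order $\epsilon^{-2}$ seeds. When $n+d\le3$ and $\kappa>1/2$, our bounds for general noise do not meet.

The theorems also separate representation from computation. The table in Theorem 1 is an adaptive discretization that stores one action per cell. Neither its size exponent nor its lookup involves an action grid, which is the behavior sought from RBVF centroids. By Theorem 2, finding any such solution still takes as long, in the worst case, as searching the action grid at every grid state.

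### Sharing Samples across States and Actions

After adding a quadratic, the integrand of a Bellman backup is convex in $(s,a)$. It has kinks whose locations vary with the seed, so smooth interpolation is not accurate enough. The next lemma uses convexity alone. For a parallelepiped $P$, let $2P$ be its dilation by two about its center.

**Lemma 1.** *Fix $p\ge1$ and $\eta\in(0,1]$, and let $X=[-1,1]^p$. Suppose that $h(\cdot,\xi)$ is convex on $2X$ with $|h|\le1$, and let $F=\mathbf E\,h$. Suppose we can draw seeds and evaluate a function $\tilde h$ with $|\tilde h-h|\le\tau\le1/8$. With*

$$O\big(\tau^{-\max\{2,\,p/2\}-\eta}\log(2/\varrho)\big)$$

*evaluations and other operations, we can build a tree of parallelepipeds of size $O(\tau^{-p/2-\eta})$ whose leaves cover $X$. With probability at least $1-\varrho$:*

1. *for each leaf $P$, we have $2P\subset2X$, and $F$ is within $O(\tau)$ of an affine function on $2P$;*
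2. *for each $x\in X$, the tree returns a leaf containing $x$ and a number within $(1+\eta)\tau$ of $F(x)$, in $\operatorname{polylog}(1/\tau)$ operations.*

*With finite noise, the construction is deterministic and costs $O(b\,\tau^{-p/2-\eta})$.*

About $\alpha^{-p/2}$ cells suffice to make $F$ affine up to an error $\alpha$. After resampling, each such cell needs only about $(\alpha/\tau)^2$ seeds. For $p\ge4$, the product is largest at the finest level, where a cell needs almost no seeds.

The factor $1+\eta$ in the second property matters. Value iteration has order $\log(1/\epsilon)$ rounds, so a large constant loss per round would change the exponent. Each round has three steps:

1. Apply Lemma 1 in dimension $n+d$ to approximate the new $Q$ function.
2. Define the new value function by maximizing over an action grid.
3. Apply Lemma 1 in dimension $n$, without noise, to store that value function.

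### Why the Action Grid Cannot Be Avoided

For the lower bound, we write a truth assignment into the digits of a state–action pair. Only $n$ real numbers survive the transition, so the next state cannot hold the assignment. We let the noise choose a linear projection, and we design a code for which such projections suffice to check every clause.

**Lemma 2.** *Fix $m\ge2$, $k\ge1$ and $\eta>0$. There is a constant $W$ with the following property. From a $k$-CNF formula with $M$ variables and no empty clause, one can construct in time $2^{O(\sqrt M)}$ an integer $U$ with $2^M\le U^m=O(2^{(1+\eta)M})$, and $J=\operatorname{poly}(M)$ tests $(w_j,\Sigma_j)$. Here $w_j\in\mathbb Z^m$, $\|w_j\|_1\le W$, and*

$$\Sigma_j=D_{j,1}+\dots+D_{j,t}\subset[0,WU],\qquad t=O(\sqrt M),$$

*where each $D_{j,i}$ is a nonempty list of $2^{O(\sqrt M)}$ nonnegative integers. Moreover:*

1. *if the formula is satisfiable, some $u\in[0,U]^m$ has $\langle w_j,u\rangle\in\Sigma_j$ for all $j$;*
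2. *if $u\in\mathbb R^m$ has $\operatorname{dist}(\langle w_j,u\rangle,\Sigma_j)<1/(4W)$ for all $j$, then rounding $u$ gives the code of a satisfying assignment.*

In the resulting control problem, the agent stores $n$ coordinates of $u$ in the state and supplies the other $d$ in one action. The noise then selects a test. The agent passes it by cancelling $\langle w_j,u\rangle$ with one element from each $D_{j,i}$. Any remainder is amplified by the dynamics and penalized.

## Conclusion

We gave an algorithm for smooth stochastic control that, for $n+d\ge4$, runs in time nearly linear in the size of the state–action grid at resolution $\epsilon^\kappa$. Under randomized SETH, its exponent is optimal even for infinitely differentiable models. The output is small and selects actions quickly. In the worst case, therefore, a function class with easy maximization can shift the cost of continuous actions from execution to training, but cannot remove it.

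## Future Work

Our hard instances have atomic noise, and the number of outcomes grows slowly with the accuracy. It would be useful to know the exponent for a fixed number of outcomes, or as a function of the width of a nondegenerate noise density. Theorem 2 makes no claim about those restricted classes or about deterministic dynamics.

On the algorithmic side, the case $n+d\le3$ with $\kappa>1/2$ and general noise remains open. Our algorithm also relies on replaying seeds, and its constants grow quickly with the dimension. Whether resampling by Jensen gaps helps with learned value functions is an empirical question that we have not examined.

## Appendix

### Proofs

#### Covering a convex function by flat cells

For a parallelepiped $P\subset\mathbb R^p$ and a function $g$ on $2P$, define the Jensen gap

$$\operatorname{gap}_P(g):=(\text{average of }g\text{ over the vertices of }2P)-g(\text{center of }P).$$

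Let $I_Pg$ be the affine function that agrees with $g$ at the center and at the centers of $p$ facets of $2P$, one from each opposite pair. Both operations are linear in $g$. The first annihilates affine functions, and the second reproduces them. Also $|I_Pg|\le(2p+1)\sup|g|$ on $2P$.

If $g$ is convex, subtract a supporting affine function at the center. The result is nonnegative and is largest at a vertex, so it is at most $2^p\operatorname{gap}_P(g)$. Hence there is $C_0=C_0(p)\ge1$ with

$$|g-I_Pg|\le C_0\operatorname{gap}_P(g)\quad\text{on }2P.\tag{1}$$

We use two facts from Arya, da Fonseca, and Mount (2017, Lemmas 2.3 and 2.6). Let $\mathcal K\subset\mathbb R^{p+1}$ be a convex body nested between two concentric balls of fixed radii. Its Macbeath regions are $\mathcal M^\lambda(y)=y+\lambda((\mathcal K-y)\cap(y-\mathcal K))$. Fix $0<\lambda\le1/5$.

- **(M1)** If $\mathcal M^\lambda(y)$ meets $\mathcal M^\lambda(y')$, then $\mathcal M^\lambda(y')\subset\mathcal M^{4\lambda}(y)$.
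- **(M2)** For small $\delta$, a family of disjoint regions $\mathcal M^\lambda(y)$ whose centers are at distance exactly $\delta$ from $\partial\mathcal K$ has $O(\delta^{-p/2})$ members.

**Lemma 3.** *For each small $\delta>0$ there is a finite list $\mathcal P_\delta$ of nondegenerate rational parallelepipeds $P$ with $2P\subset2X$ that has the following property. For every convex $g$ on $2X$ with $|g|\le1$, the cube $X$ is covered by at most $C\delta^{-p/2}$ members of $\mathcal P_\delta$ with $\operatorname{gap}_P(g)\le\delta$. The constant $C$ depends only on $p$.*

*Proof.* In this proof, constants depend only on $p$. The function $g$ is $O(1)$-Lipschitz on $\frac74X$. Let

$$\mathcal K=\{(x,y):x\in\tfrac32X,\ g(x)\le y\le3\}.$$

For $x\in X$, let $y(x)\in\mathcal K$ be the lowest point above $x$ at distance $\delta$ from $\partial\mathcal K$. It lies $O(\delta)$ above the graph of $g$.

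Set $\lambda=1/(8p)$, and choose a maximal family of points $y(x_i)$ with disjoint regions $\mathcal M^\lambda$. By (M2), it has $O(\delta^{-p/2})$ members. Let $E_i\subset\frac32X$ be the projection of $\mathcal M^1(y(x_i))$ to $\mathbb R^p$. This set is convex and symmetric about $x_i$. By (M1) and maximality, the dilations $4\lambda E_i$, each taken about $x_i$, cover $X$.

If $x_i+v\in E_i$, then $y(x_i)\pm(v,z)\in\mathcal K$ for some $z$. Adding the two inequalities that define membership gives

$$g(x_i+v)+g(x_i-v)\le2g(x_i)+O(\delta).$$

By John's theorem, there is a parallelepiped $P_i$ centered at $x_i$ with $2P_i\subset E_i\subset2pP_i$. Then $4\lambda E_i\subset P_i$ and $\operatorname{gap}_{P_i}(g)=O(\delta)$.

Each $P_i$ contains a ball of radius $\Omega(\delta)$. Dilate it by $1+\delta$ and round its center and edge vectors to a rational grid of spacing a small multiple of $\delta^2$. The result contains $P_i$, belongs to a finite list independent of $g$, and has its double in $\frac74X$. By the Lipschitz bound, its gap is still $O(\delta)$. Rescaling $\delta$ by a constant finishes the proof. ∎

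#### Proof of Lemma 1

Fix a small rational constant $\delta$, to be chosen in terms of $p$ and $\eta$. Put $\alpha_k=2\delta^k$, and let $K$ be the largest integer with $\alpha_K\ge16\tau$. Put $\tau'=\eta\tau/(K+2)$.

We build a tree of depth $K$ with root $X$. The children of a node $P$ are drawn from the list $\mathcal P_{\delta/(2C_0)}$, transported by the affine map from $X$ to $P$. Their doubles lie in $2P$. There are only $\tau^{-O(1)}$ possible nodes. Each is evaluated on a prescribed set of $\operatorname{polylog}(1/\tau)$ points, as described below. Let $\mathcal N$ be the union of these sets over all possible nodes. It is fixed before any sampling and has size $\tau^{-O(1)}$.

During construction, each node $P$ carries a finitely supported positive measure $\nu_P$ on seeds and an affine function $\ell_P$. They define the estimate

$$F_P(x)=\ell_P(x)+\int\tilde h(x,\xi)\,d\nu_P(\xi).$$

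Write $|\nu_P|$ for the total mass. At depth $k$ we maintain

$$\operatorname{gap}_P(F)\le\alpha_k,\qquad|\nu_P|\le4^k,\qquad|F_P-\mathbf E\,\tilde h|\le(k+1)\tau'\ \text{ on }\mathcal N\cap2P.\tag{2}$$

The last inequality implies $|F_P-F|\le2\tau$ at those points.

*The root.* Take $\ell_X=0$, and let $\nu_X$ be the empirical measure of $O(\tau'^{-2}\log(2/(\tau\varrho)))$ seeds. Hoeffding's inequality and a union bound over $\mathcal N$ give (2).

*Choosing children.* Let $P$ have depth $k<K$. By (1), the convex function $(F-I_PF)/(C_0\alpha_k)$ is bounded by one on $2P$. Lemma 3 gives a cover of $P$ by at most $C_1\delta^{-p/2}$ candidates $P'$ with $\operatorname{gap}_{P'}(F)\le\alpha_{k+1}/2$. Here $C_1\ge1$ depends only on $p$.

Replacing $F$ by $F_P$ changes each gap by at most $4\tau\le\alpha_{k+1}/4$. An exhaustive search, of constant size, therefore finds a cover with at most $C_1\delta^{-p/2}$ members and

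$$\operatorname{gap}_{P'}(F_P)\le\tfrac34\alpha_{k+1}.\tag{3}$$

These members are the children of $P$. They satisfy the first inequality in (2).

*Resampling.* Fix a child $P'$, and define

$$\sigma(\xi)=\operatorname{gap}_{P'}\big(\tilde h(\cdot,\xi)\big)+\alpha_{k+1}.$$

Since $|\tilde h-h|\le\tau\le\alpha_{k+1}/16$, we have $\sigma(\xi)\ge\operatorname{gap}_{P'}(h(\cdot,\xi))+\alpha_{k+1}/2$. With (1), this gives

$$\sigma\ge\alpha_{k+1}/2,\qquad|\tilde h-I_{P'}\tilde h|\le C_2\,\sigma\ \text{ on }2P',\tag{4}$$

where $C_2$ depends only on $p$. By linearity of the gap and (3),

$$Z:=\int\sigma\,d\nu_P=\operatorname{gap}_{P'}(F_P)+\alpha_{k+1}|\nu_P|\le2\cdot4^k\alpha_{k+1}.$$

Draw $N_{k+1}$ independent seeds from the probability measure $\sigma\nu_P/Z$. Form $\nu_{P'}$ by giving each drawn seed $\xi$ the weight $Z/(N_{k+1}\sigma(\xi))$. Then $|\nu_{P'}|\le2Z/\alpha_{k+1}\le4^{k+1}$. Set

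$$\ell_{P'}=\ell_P+\int I_{P'}\tilde h\ d(\nu_P-\nu_{P'}).$$

It follows that

$$F_{P'}-F_P=\int(\tilde h-I_{P'}\tilde h)\,d\nu_{P'}-\int(\tilde h-I_{P'}\tilde h)\,d\nu_P.$$

At a fixed point of $2P'$, the first integral is an average of $N_{k+1}$ independent terms. By (4), each is bounded by $C_2Z$, and their mean is the second integral. Take

$$N_{k+1}=O\big(16^k(\alpha_{k+1}/\tau')^2\log(2/(\tau\varrho))\big).$$

Conditionally on the earlier draws, Hoeffding's inequality bounds the difference by $\tau'$ on $\mathcal N\cap2P'$. A union bound over the nodes shows that (2) holds throughout the tree with probability at least $1-\varrho$.

*Leaves.* At a leaf, $\alpha_K<16\tau/\delta$, so (1) gives the first property. Since $F-I_PF$ is convex and $O(\tau)$ on $2P$, it is $O(\tau)$-Lipschitz on $P$ in the coordinates that identify $P$ with $X$.

Place a uniform grid with $O(\tau/\tau')$ points per side on $P$, fine enough that multilinear interpolation of $F$ has error at most $\tau'$. Store the values of $F_P$ on this grid. Multilinear interpolation has nonnegative weights summing to one, so it does not amplify errors; it is an averager in the sense of Gordon (1995). The interpolated estimate is within

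$$\tau+(K+1)\tau'+\tau'=(1+\eta)\tau$$

of $F$. A query descends through children containing $x$ and interpolates at a leaf. The measures $\nu_P$ are no longer needed and are discarded.

*Cost.* There are at most $(C_1\delta^{-p/2})^k$ nodes at depth $k$. Processing one, including the resampling for its children, takes time nearly linear in $N_k+N_{k+1}$. Up to a factor $\operatorname{polylog}(1/\tau)\log(2/\varrho)$, the total is

$$\sum_{k\le K}(16C_1)^k\,\delta^{k(2-p/2)}\,\tau^{-2}=O\big(K(16C_1)^K\,\tau^{-\max\{2,\,p/2\}}\big).$$

Choose $\delta$ so small that $(16C_1)^K\le\tau^{-\eta/2}$. This gives the stated time and size. Coordinates of nodes have $O(K)$ bits, and rounding the weights to polylogarithmically many bits contributes a negligible fraction of $\tau'$.

With finite noise, use $F_P=\mathbf E\,\tilde h$ at every node and omit the resampling. ∎

#### Proof of Theorem 1

Write $x=(s,a)$ and $m=n+d$. Define the exact iterates on all of $\mathbb R^n$ by $V_0=0$ and

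$$q_k(x,\xi)=R(x,\xi)+\gamma V_k(f(x,\xi)),\qquad Q_{k+1}=\mathbf E\,q_k,\qquad V_{k+1}(s)=\max_{a\in\mathcal A}Q_{k+1}(s,a).$$

On $\mathcal S$ and $\mathcal S\times\mathcal A$, these are within $\gamma^k/(1-\gamma)$ of $V^*$ and $Q^*$.

*Semiconvexity.* Call $g$ *$\Lambda$-semiconvex* if $g+\Lambda|\cdot|^2$ is convex. For continuous $g$, this is equivalent to

$$g(x+v)+g(x-v)-2g(x)\ge-2\Lambda|v|^2\quad\text{for all }x,v.$$

Let $V_k$ be $G_k$-Lipschitz and $\Lambda_k$-semiconvex. Write $f(x\pm v,\xi)=y\pm w$. Then $|y-f(x,\xi)|\le C|v|^2$ and $|w|\le C|v|$. If $v$ changes only the state, then $|w|\le L|v|$. Expectations and maxima preserve both properties, so we can take

$$G_{k+1}=C+\gamma LG_k,\qquad\Lambda_{k+1}=C+CG_k+\gamma L^2\Lambda_k.$$

Fix $\lambda>\max\{1,\gamma L^2\}$. Then $G_k$ and $\Lambda_k$ are $O(\lambda^k)$. The same calculation for general $v$ shows that $q_k(\cdot,\xi)$, $Q_{k+1}$ and $V_{k+1}$ are all $\Lambda$-semiconvex for some $\Lambda=\Theta(\lambda^k)$ with $\Lambda\ge1$.

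*One round.* Fix a small $\eta_0>0$ with $\bar\gamma:=(1+\eta_0)^4\gamma<1$, and put $e_k=\bar\gamma^k$. Suppose we can evaluate $V_k$ on $\mathcal S$ within $e_k$ in polylogarithmic time. This is trivial for $k=0$.

Querying the simulator with enough precision, we can evaluate $q_k$ within $(1+\eta_0)\gamma e_k$. For a large constant $C$, the function $(q_k+\Lambda|x|^2)/(C\Lambda)$ is convex and bounded by one on $[-4,4]^m$. Apply Lemma 1 to it, with slack $\eta_0$, after rescaling the domain. The tolerance is

$$\tau_k=\Theta\big((\bar\gamma/\lambda)^k\big).$$

We obtain an approximation $\widetilde Q$ of $Q_{k+1}$ on $[-2,2]^m$ with error at most $(1+\eta_0)^2\gamma e_k$.

Next take a uniform grid in $\mathcal A$ that contains its vertices and has spacing a small multiple of $\sqrt{\tau_k}$. For any $s$, a maximizer $a^*$ of $Q_{k+1}(s,\cdot)$ lies in the relative interior of some face of $\mathcal A$, possibly $\mathcal A$ itself or a vertex. Semiconvexity gives a vector $z$ with

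$$Q_{k+1}(s,a)\ge Q_{k+1}(s,a^*)+\langle z,a-a^*\rangle-\Lambda|a-a^*|^2.$$

Maximality forces $z$ to be orthogonal to that face. The nearest grid point in the closed face therefore loses at most $\eta_0\gamma e_k$. So maximizing $\widetilde Q(s,\cdot)$ over the grid evaluates $V_{k+1}$ on $[-2,2]^n$ within $(1+\eta_0)^3\gamma e_k$. Each such evaluation makes $O(\tau_k^{-d/2})$ queries to $\widetilde Q$.

Apply Lemma 1 again, in dimension $n$ and with $b=1$, to $(V_{k+1}+\Lambda|s|^2)/(C\Lambda)$. The resulting tree evaluates $V_{k+1}$ on $\mathcal S$ within $(1+\eta_0)^4\gamma e_k=e_{k+1}$, which completes the induction.

Up to logarithmic factors, the round costs

$$\tau_k^{-\max\{2,\,m/2\}-\eta_0}+\tau_k^{-n/2-\eta_0}\,\tau_k^{-d/2}.$$

With finite noise, the first term is replaced by $b\,\tau_k^{-m/2-\eta_0}$.

*The policy.* Stop after $H$ rounds, and use $\varrho=1/(10H)$ in each. In every leaf $P$ of the last tree, store a grid action $a_P$ that maximizes $\widetilde Q$ at the center $s_P$. Put

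$$u(s)=Q_H(s,a_P)+\Lambda|s|^2,\qquad v(s)=V_H(s)+\Lambda|s|^2.$$

The function $u$ is convex, $u\le v$, and $u(s_P)\ge v(s_P)-O(e_H)$. By the first property in Lemma 1, $v$ is within $O(e_H)$ of an affine function on $2P$. Hence for $s\in P$,

$$u(s)\ge2u(s_P)-u(2s_P-s)\ge2v(s_P)-v(2s_P-s)-O(e_H)\ge v(s)-O(e_H).$$

Let $\pi(s)$ be the action stored in the leaf returned for $s$. Then $Q^*(s,\pi(s))\ge V^*(s)-O(e_H)$ throughout $\mathcal S$. Summing along trajectories shows that $\pi$ is $O(e_H)$-optimal at every state.

Choose $H$ so that $e_H$ is a sufficiently small constant multiple of $\epsilon$. Then

$$\tau_H=\Theta\big(\epsilon^{\,1+\ln\lambda/\ln(1/\bar\gamma)}\big).$$

As $\eta_0\to0$ and $\lambda\to\max\{1,\gamma L^2\}$, this exponent tends to $2\kappa$. Summing the costs of the rounds gives the stated running times. Only the last tree is output, and it has size $O(\tau_H^{-n/2-\eta_0})$. ∎

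#### Proof of Lemma 2

*A sparse set of gaps.* Fix a small $\eta_1>0$. For a prime $P>m$, a *request* is a list of at most $km$ pairs $(y,c)$ with $y\in\mathbb Z_P$ and $0<|c|<m$. We claim that for large $P$ there is $G\subset\mathbb Z_P$ with $|G|\le\eta_1P$ such that every request has a shift $z\in\mathbb Z_P$ with

$$T_z:=\{y+cz:(y,c)\text{ in the request}\}\subset G.$$

Include each residue in $G$ independently with probability $\eta_1/2$, and fix a request. Since each $c$ is invertible, a residue lies in at most $km$ of the sets $T_z$. We can therefore greedily choose at least $P/(km)^2$ shifts whose sets are disjoint. The probability that none of these sets lies in $G$ is at most

$$\big(1-(\eta_1/2)^{km}\big)^{P/(km)^2}.$$

There are polynomially many requests in $P$, and $|G|\le\eta_1P$ with probability at least $1/2$. The claim follows. Both $P$ and $G$ are constants independent of the formula.

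*The code.* Fix a large integer $r$, and use the base $\Omega=m2^r$. Let $\ell$ be the least multiple of $P$ with $mr(1-\eta_1)\ell\ge M$. Put $U=\Omega^\ell$ and $W=m\Omega^{mP}$. For $\eta_1$ small and $r$ large, $2^M\le U^m=O(2^{(1+\eta)M})$.

A *codeword* is an integer in $[0,U)$ whose digits are all below $2^r$ and vanish at the positions congruent to elements of $G$. An $m$-tuple of codewords has at least $M$ free bits. Assign the variables to distinct free bits. Write $u_{i,y}$ for the digit of $u_i$ at position $y$, taken to be zero outside $0\le y<\ell$.

*The tests.* For each $i\le m$, include a test whose vector is the $i$th coordinate vector and whose set is the set of codewords.

Now consider a clause. Its variables lie in at most $k$ digits $u_{i,y}$. Form the request consisting of the pairs $(y,i-i')$ for these digits and all $i'\ne i$. Let $z\in\{0,\dots,P-1\}$ be a shift for this request, and set

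$$w=(\Omega^{z},\Omega^{2z},\dots,\Omega^{mz}).$$

If $u$ is a tuple of codewords, the sum $\langle w,u\rangle$ has no carries, because each column sums to less than $m2^r=\Omega$. For each digit $u_{i,y}$ used by the clause, the digit of this sum at position $y+iz$ is

$$\sum_{i'=1}^m u_{i',\,y+(i-i')z}=u_{i,y}.$$

Indeed, every term with $i'\ne i$ is at a gap position. The positions $y+iz$ are distinct, since a coincidence would place one of the clause's digits at a gap.

Let $\Sigma$ consist of the integers in $[0,\Omega^{\ell+mP})$ whose digits at these positions are below $2^r$ and satisfy the clause. A tuple of codewords passes this test exactly when its assignment satisfies the clause. After duplicate clauses are removed, there are $\operatorname{poly}(M)$ tests.

Every test set is a sumset of the required form. For a clause, one summand lists the allowed joint values at the designated positions. The other positions are unconstrained, and we split them into blocks of at most $\lceil\sqrt M\rceil$ positions, with one summand per block. Codeword tests are split into blocks in the same way. Padding with $\{0\}$ makes the number of summands the same for all tests.

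The first property is now immediate. For the second, the codeword tests give a tuple of codewords $\bar u$ with $\|u-\bar u\|_\infty<1/(4W)$. Each integer $\langle w_j,\bar u\rangle$ is then within $1/4+1/(4W)<1$ of $\Sigma_j$, so it belongs to $\Sigma_j$. Thus $\bar u$ encodes a satisfying assignment. ∎

#### Proof of Theorem 2

Put $m=n+d$. Suppose an algorithm runs in time $O(\epsilon^{-(1-\eta)\kappa m})$ for some $\eta\in(0,1)$. Fix $k$, and apply Lemma 2 to a $k$-CNF formula with $M$ variables. We may assume that $M$ is large in terms of $k$ and $\eta$. The seed is a uniformly random test index $j\in\{1,\dots,J\}$. We use three scales:

$$\delta=\tfrac1{100}\,2^{-\lceil M^{0.6}\rceil},\qquad\rho=2^{-\lceil M^{0.7}\rceil},\qquad\theta=2^{-\lceil M^{0.8}\rceil}.$$

*The intended play.* A state is the sum of a *mode position* and a small *register* in $\mathbb R^n$. Let $q=(\frac14,\dots,\frac14)$, and let $\mathbf e_i$ denote coordinate vectors. The mode positions are consecutive points $q,\ q+\rho\mathbf e_1,\ q+2\rho\mathbf e_1,\dots$, with the exit mode at $q$. The modes and their moves are as follows, in order of play.

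1. In build mode $i=1,\dots,n$, there is one move, with a real parameter $u_i$. It adds $(\theta/U)u_i\mathbf e_i$ to the register.
2. In the test mode, there is one move, with real parameters $u_{n+1},\dots,u_m$. Under seed $j$, it replaces the register by $\frac{\theta}{WU}\langle w_j,u\rangle\mathbf e_1$ and enters mode $(j,1)$.
3. In mode $(j,i)$, there is one move for each $v\in D_{j,i}$. It subtracts $\frac{\theta}{WU}v\,\mathbf e_1$ from the register and enters mode $(j,i+1)$, or the exit mode if $i=t$.
4. In the exit mode, the only move is *expand*. It sends the state $q+x$ to $x$. The same move is available near the origin, where it sends $s$ to $Ls$.

The start state $s_0$ is the position of the first build mode. There are at most $2^{M^{0.6}}$ moves. As long as all parameters lie in $[-2U,2U]$, the register has norm $O(\theta)$, which is less than $\rho/4$.

*Encoding moves by actions.* Fix three disjoint intervals of length $0.3$ in $[-1,1]$. Fix a smooth partition of unity $\omega_{\rm add},\omega_{\rm test},\omega_{\rm exp}$ on $\mathbb R$, each member equal to one on its own interval.

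Give each move $\mu$ its own subinterval $[c_\mu-3\delta,c_\mu+3\delta]$, disjoint from the others. Moves of types 1 and 3 go in the first interval, the test move in the second, and *expand* in the third. Choose rescaled copies $\chi_\mu,\chi'_\mu$ of fixed $[0,1]$-valued bump functions such that:

- $\chi_\mu$ equals one within $2\delta$ of $c_\mu$ and vanishes beyond $3\delta$;
- $\chi'_\mu$ equals one within $\delta$ of $c_\mu$ and vanishes beyond $2\delta$.

The first parameter of a move is $U(a_1-c_\mu)/\delta$. The other parameters of the test move are $Ua_2,\dots,Ua_d$.

*The dynamics.* Let $r_0=1/(100L)$. Fix a smooth $L$-Lipschitz function $g:\mathbb R\to\mathbb R$ with

$$g(y)=Ly\ \text{ for }|y|\le r_0,\qquad g(y)=y-\tfrac14\ \text{ for }|y-\tfrac14|\le r_0.$$

It is obtained by smoothing a piecewise linear function, and we apply it coordinatewise. Let $\bar w_j$ consist of the first $n$ entries of $w_j$. Define

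$$f(s,a,j)=\omega_{\rm add}(a_1)\,s+\omega_{\rm test}(a_1)\Big(q+\frac{\langle\bar w_j,s-q\rangle}{W}\mathbf e_1\Big)+\omega_{\rm exp}(a_1)\,g(s)+\sum_\mu\chi_\mu(a_1)\,\Gamma_\mu(a,j).$$

The corrections $\Gamma_\mu$ are affine in $a$ and are chosen to produce the intended play.

- For a move of type 1 or 3, $\Gamma_\mu$ is the change of mode position plus the change of register.
- For *expand*, $\Gamma_\mu=0$.
- For the test move, writing $s_{\rm test}$ and $s_{j,1}$ for mode positions,

$$\Gamma_\mu=s_{j,1}-q-\frac{\langle\bar w_j,s_{\rm test}-q\rangle}{W}\mathbf e_1+\frac{\theta}{WU}\sum_{i>n}w_{j,i}u_i\,\mathbf e_1.$$

Finally, pass each input coordinate through a fixed smooth, bounded, 1-Lipschitz function that is the identity on $[-1,1]$. Pass each output coordinate through such a function with values in $[-1,1]$ that is the identity on $[-\frac12,\frac12]$. These truncations make $f$ a map from $\mathbb R^m$ to $\mathcal S$ and do not affect the intended play.

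The first three terms of $f$ form a convex combination of maps that are $L$-Lipschitz in $s$. The last term does not depend on $s$. Hence $f$ is $L$-Lipschitz in $s$.

*The reward.* Let $\zeta$ be a fixed $[0,1]$-valued bump function that equals one for $|s|\le r_0$ and vanishes for $|s|\ge2r_0$. For a move $\mu$, let $\zeta_\mu$ be a bump function that equals one within $\rho/4$ of the position of its mode and vanishes beyond $\rho/2$. For *expand*, add $\zeta$ to this function. Put

$$R(s,a)=1-\frac12\zeta(s)|s|^2-\frac\theta2\Big(1-\sum_\mu\chi'_\mu(a_1)\zeta_\mu(s)\Big)\in[0,1].$$

*Uniform smoothness.* The bumps of distinct moves have disjoint supports. The derivatives of order $r$ of $\sum_\mu\chi_\mu\Gamma_\mu$ are therefore $O(\rho\,\delta^{-r-1})$. Those of the last term of $R$ are $O(\theta\rho^{-r})$. For each fixed $r$, both quantities are bounded over all $M$.

The other ingredients are fixed functions and linear maps of norm at most one. So all these models are $C^\infty$ models for a single sequence $(B_r)$, independent of $k$, $\eta$ and the formula.

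The fixed functions can be built from piecewise linear functions by convolution with a normalized copy of $e^{-1/y}e^{-1/(1-y)}$ on $(0,1)$. Taylor expansions on short subintervals evaluate them to $\operatorname{poly}(M)$ bits in $\operatorname{poly}(M)$ time. Thus each simulator call can be answered in time $2^{o(M)}$.

*Satisfiable formulas.* Define the *loss* of a policy as $1/(1-\gamma)$ minus its value at $s_0$. If the formula is satisfiable, the agent enters the vector $u$ from Lemma 2, always keeping $|a_1-c_\mu|\le\delta$. For every seed it can cancel the register exactly. It then reaches the origin and stays there by playing *expand*. Every reward equals one, so the loss is zero.

*Policies with small loss.* Call a step *legal* if $|a_1-c_\mu|\le2\delta$ for a move $\mu$ of the current mode, or for *expand* when $|s|\le r_0$. Legal steps follow the intended play, with parameters in $[-2U,2U]$. The first illegal step taken in a mode, or in the ball $|s|\le r_0$, has reward at most $1-\theta/2$.

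Set $e_*=\theta/(4W^2U)$, and suppose that the state satisfies $e_*\le|s|\le r_0$. We claim that the discounted loss from this state is at least

$$c\,\theta\,e_*^{1/\kappa},\tag{5}$$

where $c>0$ depends only on $L$.

The current step already loses $e_*^2/2$. Next let $i$ be the largest integer with $L^i|s|\le r_0$. Either an illegal step occurs by time $i$, or the state at time $i$ has norm between $r_0/L$ and $r_0$. In both cases the loss is at least $c\theta\gamma^i$. Since $L^i\le1/e_*$, we have $\gamma^i\ge e_*^{\ln(1/\gamma)/\ln L}$. The claim follows because $1/\kappa=\min\{2,\ln(1/\gamma)/\ln L\}$.

Take $c\le1/2$, and put

$$\Delta=\frac cJ\,\gamma^{n+t+2}\,\theta\,e_*^{1/\kappa}=2^{-o(M)}\,U^{-1/\kappa}.$$

Consider a deterministic stationary policy with loss less than $\Delta$. Its first $n+1$ steps must be legal. They determine a vector $u$ before any seed has an effect.

Suppose that $\operatorname{dist}(\langle w_j,u\rangle,\Sigma_j)\ge1/(4W)$ for some $j$. This test is selected with probability $1/J$. In that event, either the policy takes an illegal step during the next $t+1$ steps, or it arrives at time $n+t+2$ at a state with norm between $e_*$ and $r_0$. By (5), either alternative makes the expected loss at least $\Delta$, a contradiction.

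By Lemma 2, rounding $u$ therefore gives a satisfying assignment. Since $V^*$ is attained by a deterministic stationary policy, an unsatisfiable formula has

$$V^*(s_0)\le\frac1{1-\gamma}-\Delta.$$

*The reduction.* Choose a rational $\epsilon\in[\Delta/6,\Delta/3]$. Then $\ln(1/\epsilon)=\Theta(M)$, so $J\le\exp\sqrt{\ln(1/\epsilon)}$ for large $M$.

An estimate of $V^*(s_0)$ within $\epsilon$ decides satisfiability. So does a policy that is $\epsilon$-optimal at $s_0$: run it for $n+1$ steps, round the resulting $u$, and check the assignment. In either case the total time is

$$2^{o(M)}\,\epsilon^{-(1-\eta)\kappa m}=2^{o(M)}\,U^{(1-\eta)m}\le2^{(1-\eta^2)M+o(M)}.$$

This holds for every $k$, with the same $\eta$, and so contradicts randomized SETH. ∎
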